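\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{The exact order of the minimax risk in density estimation\\ for intentionally corrupted functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional data that are privatised by adding independent Wiener processes have a density with respect to the Wiener measure. Under a second moment tail condition of order $\exp(-Cm^\gamma)$, $0<\gamma<1$, Delaigle and Meister placed the minimax mean integrated squared error for this density between $n^{-1/(2-\gamma)-o(1)}$ and $n^{-\gamma+o(1)}$. We determine this risk up to constant factors, for every $\gamma\in(0,1)$ and all values of the other parameters. It is of order $D_n/n$, where $D_n$ is an explicit sum of binomial coefficients, and one estimator attains this order without knowing $\gamma$ or the constants of the class. The order is never a pure power of $n$. Its ratio to $n^{-1/(2-\gamma)}$ tends to zero or to infinity, faster than any power of $\log n$, according as the noise level is above or below an explicit critical value. We also describe the critical case. The lower bound uses mixing distributions that are Gibbs measures of random spherical harmonics.
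\end{abstract}

\noindent{\small\textit{Keywords:} adaptive estimation, convex aggregation, infinite-dimensional Gaussian mixtures, minimax risk, spherical harmonics, Wiener densities.}

\section{Introduction}\label{sec:intro}

A curve can be released in a differentially private way by adding a Gaussian process to it; see Hall et al.~(2013). Delaigle and Meister~(2021) studied the case where the added process is a scaled Wiener process. They showed that the released curves then have a density $f_Y$ with respect to the law of the noise, and that $f_Y$ identifies the law of the raw curves. Tests and classifiers can therefore be based on an estimator of $f_Y$, and it is natural to ask how accurate such an estimator can be.

Their main result concerns a class in which the second moment operator of the derivative of the raw curves has a tail of order $\exp(-Cm^\gamma)$, with $0<\gamma<1$. Over this class, their Hermite series estimator has mean integrated squared error at most $n^{-\gamma+o(1)}$, and no estimator does better than $n^{-1/(2-\gamma)-o(1)}$ (Theorems~4.2 and~4.3, in the numbering of the arXiv version). They left the exact minimax rate as an open problem, and suspected that the gap was due to the lower bound.

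The density $f_Y$ is a Gaussian location mixture, and much more is known about such mixtures in finite dimension. For a fixed dimension, minimax bounds were obtained by Kim~(2014) and Kim and Guntuboyina~(2022), the Hellinger rate was characterised through entropy by Jia et al.~(2023), and the sharp Hellinger rate for sub-Gaussian mixing laws is given by Wang and Li~(2026). Doss et al.~(2023) and Do and Dao~(2026) allow the dimension to be large, but their statistical guarantees in that case depend on the number of mixture components. In our problem the number of components is unrestricted, and the relevant dimension and polynomial degree both grow with $n$. We do not know of a published improvement of the bounds of Delaigle and Meister~(2021).

In this paper we find the minimax risk over their class up to constant factors. It is of order $D_n/n$, with $D_n$ defined at \eqref{eq:Dn}. In particular, it equals
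\begin{equation}\label{eq:intro}
n^{-1/(2-\gamma)}\exp\Big[\Big\{\frac{\gamma\log\chi}{(2-\gamma)^2}+o(1)\Big\}\frac{\log n}{\log\log n}\Big],
\end{equation}
where $\chi$ is an explicit signal to noise parameter. Thus it is the upper bound $n^{-\gamma+o(1)}$ that can be improved by a power of $n$. Moreover, knowing the right power of $n$ still leaves a factor that is in general beyond all powers of $\log n$, and most of the work below goes into removing this uncertainty completely.

Our estimator splits the Hermite expansion into blocks built from spherical harmonics, and uses least squares over a convex hull in each block. This last step is the convex aggregation method of, for example, Rigollet and Tsybakov~(2007) and Bellec~(2019). Their bounds assume a bounded density, and we need a version that applies to our unbounded densities without loss in the final rate. For the lower bound, we keep the device of Delaigle and Meister~(2021) of putting most of the mass at the zero curve, but we distribute the rest according to Gibbs measures of random spherical harmonics. These are variants of the spherical spin glass of Crisanti and Sommers~(1992), and we control them by a second moment calculation of the kind used for spiked tensors by Perry et al.~(2020).

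Section~\ref{sec:model} describes the model. The estimator is constructed in Section~\ref{sec:method}. Section~\ref{sec:theory} contains a finite sample bound, the matching upper and lower bounds, and the evaluation of the rate. All proofs are in Section~\ref{sec:proofs}.

\section{Model and data}\label{sec:model}

\subsection{Model and assumptions}

The data are the curves
\[
Y_i=X_i+\sigma W_i,\qquad i=1,\ldots,n,
\]
on $[0,1]$. The $X_i$'s are copies of a random function $X$ with unknown law $P_X$, the $W_i$'s are standard Wiener processes, all are independent, and $\sigma>0$ is known. Let $P_V$ be the law of $\sigma W_1$, let $\{\varphi_j\}_{j\ge1}$ be a known orthonormal basis of $L_2([0,1])$, and let $\Gamma_X$ be the integral operator with kernel $E\{X'(s)X'(t)\}$. Fix $C_{X,1},C_{X,2},C_{X,3}>0$ and $\gamma\in(0,1)$. The class $\cF_X$ of Delaigle and Meister~(2021) consists of the laws $P_X$ that satisfy the following conditions.

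\medskip
\noindent{\bf Assumption 1.} Almost surely, $X$ is twice continuously differentiable and $X(0)=0$.

\medskip
\noindent{\bf Assumption 2.} Almost surely, $\int_0^1|X'(t)|^2\,dt\le C_{X,1}^2$.

\medskip
\noindent{\bf Assumption 3.} For all $m\in\mathbb N$, $\ \sum_{j,j'>m}\big|\int_0^1\varphi_j\,\Gamma_X\varphi_{j'}\big|^2\le C_{X,2}\exp(-C_{X,3}m^\gamma)$.

\medskip
We write $f_Y=dP_Y/dP_V$, and define the risk and the minimax risk by
\[
\cR(\hat f,f_Y)=E\int|\hat f-f_Y|^2\,dP_V,\qquad
\cR_n^*=\inf_{\hat f}\sup_{P_X\in\cF_X}\cR(\hat f,f_Y).
\]

\subsection{Density of contaminated data}

Let $\mu$ be the law of a sequence of independent standard normal variables. The map that sends a path $y$ to $z=(\sigma^{-1}\int_0^1\varphi_j\,dy)_{j\ge1}$ identifies $L_2(P_V)$ with $L_2(\mu)$. We denote the inner product and norm of this space by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, the $L_p(\mu)$ norm by $\|\cdot\|_p$, and Euclidean norms by $|\cdot|$. Let $Z_i$ be the image of $Y_i$, and let $G$ be the law of $\theta=(\sigma^{-1}\int_0^1\varphi_jX')_{j\ge1}$. By the Cameron--Martin formula, $f_Y$ corresponds to
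\[
f=\int e_\theta\,dG(\theta),\qquad e_\theta(z)=\exp(\theta\cdot z-|\theta|^2/2).
\]
Note that $\langle e_\theta,e_{\theta'}\rangle=\exp(\theta\cdot\theta')$. With
\[
R=C_{X,1}/\sigma,\qquad A=C_{X,2}^{1/2}/\sigma^2,\qquad a=C_{X,3},
\]
Assumptions 2 and 3 become
\begin{equation}\label{eq:class}
|\theta|\le R\ \ \text{a.s.},\qquad
\Big\{\sum_{j,j'>m}\Big(\int\theta_j\theta_{j'}\,dG\Big)^2\Big\}^{1/2}\le A\,e^{-am^\gamma/2}\quad\text{for all }m.
\end{equation}

\section{Methodology}\label{sec:method}

\subsection{Existing methods}

Dabo-Niang~(2004) estimates a Wiener density by replacing finitely many of its Hermite coefficients by sample means. Delaigle and Meister~(2021) obtain polynomial rates by limiting separately the number of variables and the total degree. Both estimators are linear, and each retained coefficient adds to their variance. However, $f$ is an average of the functions $e_\theta$, and these depend on far fewer parameters than there are coefficients. We use this fact in those parts of the expansion where a linear estimator is too variable.

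\subsection{Finite-dimensional approximation of $f_Y$}\label{sec:blocks}

For a finite set $I$ of indices, let $\cC_q(I)$ be the span of the products of Hermite polynomials in $(z_i)_{i\in I}$ of total degree exactly $q$. Its dimension is $N(\#I,q)$, where
\[
N(d,q)=\binom{d+q-1}{q}.
\]
For $d\ge3$, let $\cS_\ell^d$ be the space of homogeneous harmonic polynomials of degree $\ell$ in $z=(z_1,\ldots,z_d)$. Its dimension is $h(d,\ell)=N(d,\ell)-N(d,\ell-2)$, where $N(d,q)=0$ for $q<0$. With $L_r^{(\alpha)}$ denoting the Laguerre polynomials, put
\[
\cH^d_{\ell,r}=\big\{L_r^{(\ell+d/2-1)}(|z|^2/2)\,S(z):S\in\cS_\ell^d\big\}.
\]
Then $\cC_q(\{1,\ldots,d\})$ is the orthogonal sum of the spaces $\cH^d_{\ell,r}$ with $\ell+2r=q$; see Dunkl and Xu~(2014).

Throughout, $n$ is large and
\[
K=\lceil\log n/\log\log n\rceil.
\]
We group the coordinates by putting $m_0=K$, $m_{s+1}=m_s+\lceil m_s/K\rceil$ and $I_s=\{m_s+1,\ldots,m_{s+1}\}$. Let $\bar s$ be the first $s$ with $m_s\ge\exp(\sqrt{\log n})$, and let $M=m_{\bar s}$. A \emph{block} is a vector of integers $\nu=(s,s',j,\ell,r)$ with $0\le s\le s'<\bar s$, $j\ge1$, $\ell,r\ge0$ and $\ell+2r+j+1\le K$. We associate with it the space
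\[
\cE_\nu=\begin{cases}
\cH^{m_s}_{\ell,r}\otimes\cC_j(I_s)\otimes\cC_1(I_{s'})&\text{if }s<s',\\[1mm]
\cH^{m_s}_{\ell,r}\otimes\cC_{j+1}(I_s)&\text{if }s=s'.
\end{cases}
\]
Let $\cE_0$ be the span of the Hermite products of degree at most $K$ in $z_1,\ldots,z_M$ that have degree at most one in $(z_{K+1},\ldots,z_M)$. Every other Hermite product of degree at most $K$ in $z_1,\ldots,z_M$ can be classified by the groups $I_s$ and $I_{s'}$ that contain its two largest indices, counted with multiplicity. Hence $\cE_0$ and the $\cE_\nu$'s form an orthogonal decomposition of the polynomials of degree at most $K$ in $z_1,\ldots,z_M$. The number of blocks is bounded by a power of $\log n$. We write $\Pi_\nu$ for the orthogonal projection on $\cE_\nu$.

\subsection{Estimating the blocks}\label{sec:est}

Let $\PP_1$ and $\PP_2$ be the empirical measures of the first $\lceil n/2\rceil$ of the $Z_i$'s and of the remaining ones, respectively, and write $\PP\psi=\int\psi f\,d\mu$. If $\{\psi_i\}_i$ is an orthonormal basis of $\cE_\nu$, the linear estimator of $\Pi_\nu f$ is
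\[
\hat g_{\nu,\infty}=\sum_i(\PP_1\psi_i)\,\psi_i .
\]
Let $\hat g_0$ be defined in the same way from $\cE_0$.

Next we define a dictionary $\cA_\nu$. The space $\cE_\nu$ involves two or three disjoint sets of coordinates, namely $\{1,\ldots,m_s\}$, $I_s$ and, if $s<s'$, $I_{s'}$. For each of them choose a $1/(4K)$-net of the corresponding unit sphere; in dimension $d$ it can be chosen with at most $(9K)^d$ points. Let $\cA_\nu$ consist of the functions $\Pi_\nu e_u/\|\Pi_\nu e_u\|$, where $u$ is a sum of one point from each net. Put
\[
\Lambda_\nu=\log(2\,\#\cA_\nu),\qquad T=(n/\Lambda_\nu)^{1/2},\qquad [x]_T=\max\{-T,\min(x,T)\}.
\]
For $0\le b<\infty$, we define $\hat g_{\nu,b}=\sum_{\phi\in\cA_\nu}\hat c_\phi\,\phi$, where $\hat c$ minimises
\begin{equation}\label{eq:ls}
\Big\|\sum_{\phi}c_\phi\,\phi\Big\|^2-2\sum_{\phi}c_\phi\,\PP_1[\phi]_T\qquad\text{subject to}\quad\sum_\phi|c_\phi|\le b .
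\end{equation}

\subsection{Choosing the parameter $b$}

In each block, let $\hat b_\nu$ minimise the hold-out criterion $\|\hat g_{\nu,b}\|^2-2\,\PP_2\hat g_{\nu,b}$ over the grid
\begin{equation}\label{eq:grid}
\{0,\infty\}\cup\{2^i/n:\ i=0,1,\ldots,\lceil2\log_2n\rceil\}.
\end{equation}
Our estimator of $f_Y$ is
\begin{equation}\label{eq:est}
\hat f_Y=\hat g_0+\sum_\nu\hat g_{\nu,\hat b_\nu}.
\end{equation}
It uses $\sigma$ and the basis $\{\varphi_j\}_j$, but not $\gamma$, $C_{X,1}$, $C_{X,2}$ or $C_{X,3}$. The dictionaries are very large, and we make no claim about computational efficiency.

\section{Theoretical properties}\label{sec:theory}

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $R$, $A$, $a$ and $\gamma$, as do the constants implicit in $\asymp$ and $O(\cdot)$.

\subsection{Finite sample properties}

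For a finite-dimensional space $\cE$ of polynomials with orthonormal basis $\{\psi_i\}_i$, put $\kappa_\cE=\sum_i\psi_i^2$. The first theorem bounds the risk in one block when $b$ is deterministic.

\begin{thm}\label{thm:block}
Let Assumptions 1 and 2 hold, let $\nu$ be a block, let $0<\epsilon\le1/2$ and $0<b<\infty$, and put
\[
\cV=\frac1n\int\kappa_{\cE_\nu}(1+f)^{1/\epsilon}\,d\mu,\qquad \cW=b\,(\Lambda_\nu/n)^{1/2}.
\]
Then $E\|\hat g_{\nu,\infty}-\Pi_\nu f\|^2\le2\cV$. If $\cW\le\cV$ and $\Pi_\nu f=\sum_{\phi\in\cA_\nu}c_\phi\phi$ with $\sum_\phi|c_\phi|\le b$, then
\[
E\|\hat g_{\nu,b}-\Pi_\nu f\|^2\le C\,\cV^{\epsilon}\,\cW^{1-\epsilon}\big\{1+7^K(\Lambda_\nu\cW)^\epsilon\big\},
\]
where $C$ depends only on $R$.
\end{thm}

Here $\cV$ is a variance term and $\cW$ is the usual rate of convex aggregation. The factor $(\cV/\cW)^\epsilon$ is the price of an unbounded density. It will cost only a constant, because the total risk is dominated by blocks in which $\cV$ and $\cW$ are comparable.

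\subsection{Asymptotic properties}

For integers $m\ge2$ and $k\ge0$, define
\[
\lambda(m,k)=\frac{R^{2k}}{\prod_{i=0}^{k-1}(m+2i)},\qquad
\Phi(m,k)=\frac{N(m,k)\,\exp(am^\gamma)}{\lambda(m,k)\,m^{2+\gamma}\log m}.
\]
For $k\ge2$, let $d_k$ be the largest integer $m\ge k$ such that $\Phi(m,k)\le n$. It exists for only finitely many $k$. We put
\begin{equation}\label{eq:Dn}
D_n=\sum_{k\ge2}N_k,\qquad N_k=\binom{d_k+k-1}{k},
\end{equation}
with $N_k=0$ if $d_k$ does not exist. The next two theorems are our main result.

\begin{thm}\label{thm:upper}
For every $\gamma\in(0,1)$ and all $C_{X,1},C_{X,2},C_{X,3},\sigma>0$, the estimator at \eqref{eq:est} satisfies, for all sufficiently large $n$,
\[
\sup_{P_X\in\cF_X}\cR(\hat f_Y,f_Y)\le C\,D_n/n .
\]
\end{thm}

\begin{thm}\label{thm:lower}
Assume that the $\varphi_j$'s are continuously differentiable. For every $\gamma\in(0,1)$, all $C_{X,1},C_{X,2},C_{X,3},\sigma>0$ and all sufficiently large $n$,
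\[
\cR_n^*\ge c\,D_n/n .
\]
\end{thm}

Thus $\cR_n^*\asymp D_n/n$, and adaptation to all four parameters of the class costs at most a constant factor. The condition on the basis is the one imposed in the lower bound of Delaigle and Meister~(2021), and serves only to verify Assumption~1.

Informally, $\Phi$ arises as follows. Condition \eqref{eq:class} allows a mass of order $\eta=m^{(1+\gamma)/2}e^{-am^\gamma/2}$ to be spread over the sphere of radius $R$ in the first $m$ coordinates. On this sphere the component of $e_\theta$ in $\cH^m_{k,0}$ has norm close to $(N\lambda)^{1/2}$, and a dictionary for it has log-cardinality of order $m\log m$. The inequality $\Phi\le n$ says that the variance $N/n$ is at most the aggregation rate $\eta\,(N\lambda\,m\log m/n)^{1/2}$. So $D_n$ counts the coefficients for which linear estimation cannot be improved.

The last theorem evaluates the rate in terms of
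\[
\chi=\frac{(C_{X,1}/\sigma)^{2(1-\gamma)}}{(1-\gamma)\,C_{X,3}},\qquad k_0=\frac{\gamma K}{2-\gamma}.
\]

\begin{thm}\label{thm:explicit}
Under the conditions of Theorem~\ref{thm:lower}, the following hold as $n\to\infty$.

\noindent(a) The minimax risk $\cR_n^*$ is given by \eqref{eq:intro}.

\noindent(b) If $\chi=1$ and $\gamma\le1/2$, then
\[
\cR_n^*\asymp(n\log\log n)^{-1/(2-\gamma)}\Big(\frac{\log n}{\log\log n}\Big)^{(1-\gamma)(4+3\gamma)/\{2\gamma(2-\gamma)\}}.
\]
(c) If $\chi=1$ and $\gamma>1/2$, then
\[
\log\big\{n^{1/(2-\gamma)}\cR_n^*\big\}\sim\frac{2\gamma-1}{2(2-\gamma)}\,\{(1-\gamma)C_{X,3}\}^{1/\gamma}\,k_0^{2-1/\gamma}.
\]
\end{thm}

It follows that a risk of order $O(n^{-1/(2-\gamma)})$ is attainable if and only if
\[
\sigma>C_{X,1}\{(1-\gamma)C_{X,3}\}^{-1/(2-2\gamma)}.
\]
For example, take $\gamma=1/2$, where the earlier bounds are $n^{-2/3-o(1)}$ and $n^{-1/2+o(1)}$. The critical noise level is $\sigma=2C_{X,1}/C_{X,3}$, and at that level
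\[
\cR_n^*\asymp n^{-2/3}(\log n)^{11/6}(\log\log n)^{-5/2}.
\]
We do not determine the leading constant, and, like the theorems we improve, our results are restricted to $\gamma<1$ and a known basis.

\section{Proofs}\label{sec:proofs}

Except in the proof of Theorem~\ref{thm:block}, $n$ is assumed to be sufficiently large, and all bounds are uniform over $\cF_X$. We often use that $K\log K\sim\log n$, $e^{O(K)}=n^{o(1)}$ and $M=e^{o(K)}$.

\subsection{Side results}\label{sec:side}

Gaussian hypercontractivity (Janson, 1997, Chapter~5) states that $\|\psi\|_p\le(p-1)^{q/2}\|\psi\|$ for $p\ge2$ and every polynomial $\psi$ of degree at most $q$. By Jensen's inequality, for $p\ge1$,
\begin{equation}\label{eq:fp}
f^p\le e^{p^2R^2/2}\int e_{p\theta}\,dG(\theta),\qquad\text{so that}\qquad\|f\|_p\le e^{pR^2/2}.
\end{equation}
By the Cauchy--Schwarz inequality, polynomials $\psi$ of degree at most $K$ therefore satisfy
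\begin{equation}\label{eq:crude}
\int\psi^2(1+f)^p\,d\mu\le C_p\,3^K\|\psi\|^2,
\end{equation}
where $C_p$ depends only on $p$ and $R$.

Let $\omega$ be the uniform probability measure on the unit sphere $\mathbb S^{d-1}$ of $\RR^d$, let $\|\cdot\|_\omega$ be the norm of $L_2(\omega)$, and let $\{S_{\ell,i}\}_i$ be a basis of $\cS^d_\ell$ that is orthonormal in $L_2(\omega)$. We use the following classical facts; see Atkinson and Han~(2012, Chapter~2). The space $L_2(\omega)$ is the orthogonal sum of the $\cS_\ell^d$'s, and we write $v_{[\ell]}$ for the component of $v$ in $\cS_\ell^d$. The addition formula reads
\begin{equation}\label{eq:addition}
\sum_iS_{\ell,i}(u)S_{\ell,i}(u')=h(d,\ell)P_\ell(u\cdot u'),\qquad u,u'\in\mathbb S^{d-1},
\end{equation}
where the polynomial $P_\ell$ satisfies $|P_\ell|\le P_\ell(1)=1$ on $[-1,1]$ and $\int P_\ell(u\cdot u')^2\,d\omega(u)=1/h(d,\ell)$. Finally, if $U$ is one coordinate of a uniform point of $\mathbb S^{d-2}$, Laplace's formula states that
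\begin{equation}\label{eq:laplace}
P_\ell(x)=E\big\{x+\mathrm i\,(1-x^2)^{1/2}U\big\}^\ell,\qquad|x|\le1.
\end{equation}

Let $\Pi^d_{\ell,r}$ be the projection on $\cH^d_{\ell,r}$, and for $v\in L_2(\omega)$ put $\cM v=\int e_{Ru}\,v(u)\,d\omega(u)$.

\begin{lem}\label{lem:harm}
Let $c_{\ell,r}=\{2^rr!\prod_{i=0}^{\ell+r-1}(d+2i)\}^{-1}$. For $\theta\in\RR^d$, $\Pi^d_{\ell,r}e_\theta$ is a homogeneous polynomial in $\theta$ of degree $\ell+2r$, and
\[
\|\Pi^d_{\ell,r}e_\theta\|^2=c_{\ell,r}\,h(d,\ell)\,|\theta|^{2\ell+4r}.
\]
If $d\ge R^4$ and $v\in L_2(\omega)$, then
\[
\|\Pi^d_{k,0}\cM v\|^2=\lambda(d,k)\|v_{[k]}\|_\omega^2,\qquad
\|\cM v\|^2\le2\sum_{\ell\ge0}\lambda(d,\ell)\|v_{[\ell]}\|_\omega^2 .
\]
\end{lem}

\begin{proof}
For $\psi\in\cC_q(\{1,\ldots,d\})$, the generating function of the Hermite polynomials shows that $\langle\psi,e_\theta\rangle$ is the homogeneous part of degree $q$ of $\psi$, evaluated at $\theta$. The polynomials $(-2)^rr!\,L_r^{(\ell+d/2-1)}(|z|^2/2)S_{\ell,i}(z)$ have leading parts $|z|^{2r}S_{\ell,i}(z)$. Integration in polar coordinates shows that they are orthogonal with squared norm $1/c_{\ell,r}$. So the coordinates of $\Pi^d_{\ell,r}e_\theta$ in an orthonormal basis are $c_{\ell,r}^{1/2}|\theta|^{2r}S_{\ell,i}(\theta)$. With \eqref{eq:addition}, this gives the first claim. It also gives $\|\Pi^d_{\ell,r}\cM v\|^2=c_{\ell,r}R^{2\ell+4r}\|v_{[\ell]}\|_\omega^2$. The other claims follow because $c_{\ell,0}R^{2\ell}=\lambda(d,\ell)$ and $c_{\ell,r}R^{4r}\le2^{-r}c_{\ell,0}$.
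\end{proof}

The next lemma removes the factor $3^K$ from \eqref{eq:crude} on average over a rotation invariant space.

\begin{lem}\label{lem:trace}
Let $\cE$ be a space of polynomials of degree at most $q$ in $d$ variables that is invariant under orthogonal transformations. If $\theta\in\RR^d$ and $4|\theta|^2\le d$, then
\[
\int\kappa_\cE\,e_\theta\,d\mu\le\exp\{2|\theta|^2(1+2q/d)\}\,\dim\cE .
\]
\end{lem}

\begin{proof}
Since $\kappa_\cE$ is radial, we may replace $e_\theta$ by its average over rotations. As $\int u_1^{2i}\,d\omega\le(2i-1)!!/d^i$, this average is at most $\exp(x|z|^2)$ with $x=|\theta|^2/(2d)$. Multiplication by $z_i$ equals $\partial_i+\partial_i^*$, and $\|\partial_i^*\psi\|^2=\|\psi\|^2+\|\partial_i\psi\|^2$. Hence, if $\psi$ has degree at most $q$,
\[
\sum_{i=1}^d\|z_i\psi\|^2\le2d\|\psi\|^2+4\sum_{i=1}^d\|\partial_i\psi\|^2\le(2d+4q)\|\psi\|^2 .
\]
Iterating gives $\int|z|^{2l}\psi^2\,d\mu\le\|\psi\|^2\prod_{i=0}^{l-1}(2d+4q+4i)$. Summing the exponential series, we get $\int e^{x|z|^2}\psi^2\,d\mu\le(1-4x)^{-d/2-q}\|\psi\|^2$. Since $4x\le1/2$, we have $(1-4x)^{-1}\le e^{8x}$. Now sum over an orthonormal basis of $\cE$.
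\end{proof}

We now locate the terms that dominate $D_n$. Let $\cT$ be the set of integer pairs $(m,k)$ with $2\le k\le2K$ and $k\le m\le M$. Since $\Phi(m,k)\ge c\,(k/R^2)^ke^{am^\gamma/2}$ for $m\ge k\ge2$, all pairs $(d_k,k)$ belong to $\cT$. Put
\begin{gather*}
Q_\tau(m,k)=N(m,k)\{n/\Phi(m,k)\}^\tau,\qquad\tau_0=(1-\gamma)/(2-\gamma)\in(0,1/2),\\
t(m)=(1-\gamma)am^\gamma,\qquad\pi(m,k)=e^{-t(m)}t(m)^k/k!\,.
\end{gather*}
By definition, $Q_{\tau_0}^{2-\gamma}=(nm^{2+\gamma}\log m)^{1-\gamma}N\lambda^{1-\gamma}e^{-t(m)}$. Writing out the products in $N$ and $\lambda$ gives the exact identity
\begin{equation}\label{eq:poisson}
Q_{\tau_0}(m,k)^{2-\gamma}=(n\,m^{2+\gamma}\log m)^{1-\gamma}\,\chi^k\,\pi(m,k)\,e^{\Delta(m,k)},
\end{equation}
where
\[
\Delta(m,k)=\sum_{i=0}^{k-1}\big\{\log(1+i/m)-(1-\gamma)\log(1+2i/m)\big\},\qquad|\Delta(m,k)|\le k^2/m.
\]
In particular,
\begin{equation}\label{eq:poisson2}
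Q_{\tau_0}(m,k)=n^{\tau_0}\,\pi(m,k)^{1/(2-\gamma)}\,e^{O(K)}\qquad\text{uniformly on }\cT .
\end{equation}

Given a constant $B>1$, call a pair $(m,k)$ \emph{central} if
\[
k_0/2\le k\le2K\qquad\text{and}\qquad K/B\le m^\gamma\le BK .
\]
From now on constants may also depend on $B$, which is fixed in Lemma~\ref{lem:central}; the constant in \eqref{eq:poisson2} does not. For central pairs $k/m\to0$ and $(m+1)^\gamma-m^\gamma\asymp K/m$. The definitions give, uniformly over central pairs,
\begin{gather}
\log\frac{N(m+1,k)}{N(m,k)}=\frac{k+o(K)}m,\qquad
\log\frac{\Phi(m+1,k)}{\Phi(m,k)}=\frac{2k+a\gamma m^\gamma+o(K)}m,\label{eq:incm}\\
\log\frac{\Phi(m,k+1)}{\Phi(m,k)}=\log\frac{(m+k)(m+2k)}{(k+1)R^2}\asymp\log K,\label{eq:inck}\\
\log\Phi(m,k)=(2/\gamma-1)\,k\log K+O(K)=\{k/k_0+o(1)\}\log n.\label{eq:size}
\end{gather}
By Stirling's formula, we also have for central pairs
\begin{equation}\label{eq:stirling}
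cK^{-1/2}e^{-C\{t(m)-k\}^2/K}\le\pi(m,k)\le CK^{-1/2}e^{-c\{t(m)-k\}^2/K}.
\end{equation}
For $k\ge k_0/2$, the function $\Phi(\cdot,k)$ increases on the whole range $m\ge k$, because its logarithm has increments at least $\log(1+k/m)-C/m>0$. Let $\cK$ be the set of $k$ such that $d_k$ exists and $(d_k,k)$ is central.

\begin{lem}\label{lem:central}
The constant $B$ can be chosen so that the following hold for large $n$.

\noindent(a) Uniformly in $k\in\cK$, we have $\Phi(d_k,k)\asymp n$ and $k\sim k_0$. If $k<k'$ are in $\cK$, then $d_k^\gamma-d_{k'}^\gamma\ge c\log K$.

\noindent(b) At least $\sqrt K/\log K$ elements $k$ of $\cK$ satisfy $|t(d_k)-k|\le C\sqrt K$.

\noindent(c) Let $(m,k)\in\cT$. If $m^\gamma\ge BK/2$, or if $k\ge k_0/2$ and $m^\gamma\le2K/B$, then $Q_{\tau_0}(m,k)\le8^{-K}D_n$. If $(m,k)$ is not central, then $\min\{N(m,k),Q_{\tau_0}(m,k)\}\le8^{-K}D_n$.

\noindent(d) We have $D_n\ge n^{\tau_0-o(1)}$ and $D_n\sim\sum_{k\in\cK}N_k$.
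\end{lem}

\begin{proof}
(a) The first two claims follow from $\Phi(d_k,k)\le n<\Phi(d_k+1,k)$, \eqref{eq:incm} and \eqref{eq:size}. By \eqref{eq:inck}, $\log\Phi(d_{k'},k)\le\log n-c\log K$, whereas $\log\Phi(d_k,k)=\log n-O(1)$. The third claim now follows from \eqref{eq:incm}.

(b) Let $\bar m(k)$ be the smallest integer $m$ with $t(m)\ge k$. Take $B$ so large that $2K/B\le\bar m(k)^\gamma\le BK/2$ for $k_0/2\le k\le2K$. By \eqref{eq:size} there is $k_1\sim k_0$ with
\[
\Phi(\bar m(k_1),k_1)\le n<\Phi(\bar m(k_1+1),k_1+1).
\]
By \eqref{eq:incm} and \eqref{eq:inck}, the logarithms of the two outer terms differ by $O(\log K)$. Hence, for $|k-k_1|\le\sqrt K/\log K$, we have $\log\Phi(\bar m(k_1),k)=\log n+O(\sqrt K)$. By \eqref{eq:incm} and monotonicity, $d_k$ exists and $d_k^\gamma=\bar m(k_1)^\gamma+O(\sqrt K)$. This proves (b).

(c) For $k$ as in (b), part (a), \eqref{eq:poisson2} and \eqref{eq:stirling} give
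\begin{equation}\label{eq:Dlow}
D_n\ge N_k\ge n^{\tau_0}e^{-C_0K}.
\end{equation}
Since $D_n$ does not depend on $B$, we may keep $C_0$ fixed and enlarge $B$. We have $\pi(m,k)\le2^ke^{-t(m)/2}$ and $\pi(m,k)\le\{e\,t(m)/k\}^k$. Use the first bound when $m^\gamma\ge BK/2$, and the second when $k\ge k_0/2$ and $m^\gamma\le2K/B$. In both cases $\pi(m,k)\le e^{-B'K}$, where $B'\to\infty$ as $B\to\infty$. The first claim follows from \eqref{eq:poisson2} and \eqref{eq:Dlow}. The remaining non-central pairs have $k<k_0/2$ and $m^\gamma\le BK$. As $N$ increases in both arguments, they satisfy
\[
\log N(m,k)\le(k_0/2)(1/\gamma-1)\log K+O(K)=\{\tau_0/2+o(1)\}\log n,
\]
which proves the second claim.

(d) The first claim is \eqref{eq:Dlow}. Since $N_k\le Q_{\tau_0}(d_k,k)$, part (c) gives $\sum_{k\notin\cK}N_k\le2K8^{-K}D_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}

We drop the index $\nu$ and write $g=\Pi_\nu f$ and $\kappa=\kappa_{\cE_\nu}$. The linear estimator is unbiased, with risk at most $2\,\PP\kappa/n\le2\cV$.

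Let $\hat g=\hat g_{\nu,b}$. Comparing the values of \eqref{eq:ls} at $\hat c$ and $c$, and using $\langle\phi,g\rangle=\PP\phi$, we get
\begin{equation}\label{eq:basic}
\|\hat g-g\|^2\le2\sum_\phi(\hat c_\phi-c_\phi)\big(\PP_1[\phi]_T-\PP\phi\big).
\end{equation}
Put $x=(\cV/\cW)^\epsilon\ge1$ and $\cB=\{f>x,\ \kappa\le T^2\}$. Since $\phi^2\le\kappa$, we have $[\phi]_T=\phi$ on $\cB$. Therefore
\[
\PP_1[\phi]_T-\PP\phi=(\PP_1-\PP)(\phi1_\cB)+\zeta_\phi,\qquad
\zeta_\phi=(\PP_1-\PP)([\phi]_T1_{\cB^c})+\PP([\phi]_T-\phi).
\]
The first term is linear in $\phi$. With $\Xi^2=\sum_i\{(\PP_1-\PP)(\psi_i1_\cB)\}^2$, the right hand side of \eqref{eq:basic} is thus at most $2\|\hat g-g\|\,\Xi+4b\max_\phi|\zeta_\phi|$, and so
\begin{equation}\label{eq:basic2}
\|\hat g-g\|^2\le4\Xi^2+8b\max_\phi|\zeta_\phi| .
\end{equation}
On $\cB$ we have $f\le x^{1-1/\epsilon}f^{1/\epsilon}$, whence $E\,\Xi^2\le2x^{1-1/\epsilon}\cV=2x\cW$.

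Let $v=\max_\phi\PP(\phi^21_{\cB^c})$. By H\"older's inequality, hypercontractivity and \eqref{eq:fp},
\[
v\le x+\max_\phi\|\phi\|_8^2\,\|f\|_4\,\mu(\kappa>T^2)^{1/2}\le x+C\,7^K(\Lambda\cV)^\epsilon,
\]
where we used $\mu(\kappa>T^2)\le\min(1,\Lambda\cV)$ and $\epsilon\le1/2$. Since $\{|\phi|>T\}\subset\cB^c$, we have $|\PP([\phi]_T-\phi)|\le v/T$. The functions $[\phi]_T1_{\cB^c}$ are bounded by $T$ and have variance at most $v$. The maximal form of Bernstein's inequality (Boucheron et al., 2013, Chapter~2) gives
\[
E\max_\phi|\zeta_\phi|\le C\big\{(v\Lambda/n)^{1/2}+T\Lambda/n\big\}+v/T\le C(1+v)(\Lambda/n)^{1/2}.
\]
By \eqref{eq:basic2}, $E\|\hat g-g\|^2\le C\cW\{x+7^K(\Lambda\cV)^\epsilon\}$, which is the stated bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $B$ as in Lemma~\ref{lem:central}. By \eqref{eq:incm}, we can fix $0<\epsilon\le\min(\tau_0,1/2-\tau_0)$ so small that, for all central pairs,
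\begin{equation}\label{eq:geom}
\log\frac{Q_\epsilon(m+1,k)}{Q_\epsilon(m,k)}\ge\frac{cK}m,\qquad
\log\frac{Q_{1/2-\epsilon}(m+1,k)}{Q_{1/2-\epsilon}(m,k)}\le-\frac{cK}m .
\end{equation}
Let $\cV_\nu$ be the variance term of Theorem~\ref{thm:block} for this $\epsilon$.

\medskip
\noindent\emph{Step 1: reduction to the blocks.}
The components of $f$ of degree larger than $K$ have total squared norm at most $\sum_{q>K}R^{2q}/q!=n^{-1+o(1)}$. As in Lemma~3.1 of Delaigle and Meister~(2021), the squared distance from $f$ to the functions of $z_1,\ldots,z_M$ is
\[
\iint\big(e^{\theta\cdot\theta'}-e^{\sum_{j\le M}\theta_j\theta'_j}\big)\,dG\,dG
\le e^{R^2}\Big\{\iint\Big(\sum_{j>M}\theta_j\theta'_j\Big)^2dG\,dG\Big\}^{1/2}
\le Ce^{-aM^\gamma/2}\le\frac1n .
\]
Since $\dim\cE_0\le4^K(M+1)$, \eqref{eq:crude} shows that $\hat g_0$ estimates the projection of $f$ on $\cE_0$ with risk at most $n^{-1+o(1)}$. By orthogonality,
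\begin{equation}\label{eq:sum}
\cR(\hat f_Y,f_Y)\le\sum_\nu\cR_\nu+n^{-1+o(1)},\qquad\cR_\nu=E\|\hat g_{\nu,\hat b_\nu}-\Pi_\nu f\|^2 .
\end{equation}

\medskip
\noindent\emph{Step 2: an admissible radius.}
Let $b_\nu=8\int\|\Pi_\nu e_\theta\|\,dG(\theta)\le8e^{R^2/2}$. We claim that
\begin{equation}\label{eq:hull}
\Pi_\nu f=\sum_{\phi\in\cA_\nu}c_\phi\,\phi\qquad\text{with}\quad\sum_\phi|c_\phi|\le b_\nu .
\end{equation}
The function $e_\theta$ factorises over disjoint sets of coordinates. Its component in $\cC_q(I)$ is a homogeneous polynomial in the subvector $\theta_I$, with squared norm $|\theta_I|^{2q}/q!$. By this and Lemma~\ref{lem:harm}, $\Pi_\nu e_\theta$ is a homogeneous polynomial of degree at most $K$ in each of the two or three subvectors of $\theta$ involved, and its norm depends only on their lengths. Hence $\Pi_\nu e_\theta=\|\Pi_\nu e_\theta\|\,\phi_u$, where $u$ lies in a product of unit spheres and $\phi_u=\Pi_\nu e_u/\|\Pi_\nu e_u\|$ is a polynomial in $u$ on that product.

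On a great circle, a polynomial of degree at most $K$ is a trigonometric polynomial, and its derivative is bounded by $K$ times its supremum, by Bernstein's inequality. So its supremum norm on a sphere is at most twice its maximum modulus on a $1/(4K)$-net. Applying this to each sphere in turn, we get $\sup_u|\langle\psi,\phi_u\rangle|\le8\max_{\phi\in\cA_\nu}|\langle\psi,\phi\rangle|$ for all $\psi\in\cE_\nu$. Thus $\langle\psi,\Pi_\nu f\rangle\le b_\nu\max_{\phi\in\cA_\nu}|\langle\psi,\phi\rangle|$, and \eqref{eq:hull} follows from the separation theorem for convex sets.

\medskip
\noindent\emph{Step 3: the hold-out choice.}
Condition on the first half of the sample, write $g=\Pi_\nu f$, and drop the index $\nu$ from the estimators. Fix $b$ in the grid \eqref{eq:grid}. Let $\Xi^2$ be the sum of $\{(\PP_2-\PP)\psi\}^2$ over the normalised non-zero differences $\psi=(\hat g_{b'}-\hat g_b)/\|\hat g_{b'}-\hat g_b\|$, with $b'$ in the grid. By \eqref{eq:crude}, $E\,\Xi^2\le C3^K(\log n)/n$. By the definition of $\hat b$,
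\[
\|\hat g_{\hat b}-g\|^2\le\|\hat g_b-g\|^2+2\|\hat g_{\hat b}-\hat g_b\|\,\Xi,
\]
which implies $\|\hat g_{\hat b}-g\|^2\le3\|\hat g_b-g\|^2+8\Xi^2$.

Put $\cW_\nu=b_\nu(\Lambda_\nu/n)^{1/2}$. If $b_\nu<1/n$, the choice $b=0$ has loss at most $n^{-2}$. Otherwise the grid contains a radius in $[b_\nu,2b_\nu]$. We apply Theorem~\ref{thm:block} with this radius if the resulting $\cW$ is at most $\cV_\nu$, and we take $b=\infty$ if not. Since $\Lambda_\nu=n^{o(1)}$ and $b_\nu\le C$, we have $7^K(\Lambda_\nu\cW_\nu)^\epsilon\to0$. In all cases,
\begin{equation}\label{eq:interp}
\cR_\nu\le C\,\cV_\nu^{1-2\tau}\,\cW_\nu^{2\tau}+n^{-1+o(1)}\qquad\text{for all }0\le\tau\le1/2-\epsilon .
\end{equation}

\medskip
\noindent\emph{Step 4: the size of a block.}
For $\nu=(s,s',j,\ell,r)$, write
\[
m=m_s,\quad m'=m_{s'},\quad w=\#I_s\le2m/K,\quad w'=\#I_{s'}\le2m'/K,\quad k=\ell+j+1 .
\]
Then $(m,k)\in\cT$, and we abbreviate $N(m,k)$, $\lambda(m,k)$ and $\Phi(m,k)$ to $N$, $\lambda$ and $\Phi$. We have $N(w,j+1)\le wN(w,j)$, and $N(m,i)/N(m,i+1)\le K/m\le2/w$ for $i<K$. Therefore
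\begin{equation}\label{eq:dim}
\dim\cE_\nu\le N(m,\ell)N(w,j)\,w'\le2^{j+1}\,\frac{N(w,j)}{w^j}\,\frac{m'}m\,N,
\qquad\frac{N(w,j)}{w^j}\le\prod_{i=1}^j\min\Big(1,\frac1i+\frac1w\Big).
\end{equation}

Next we bound $b_\nu$. Let $x$, $y$ and $y'$ be the subvectors of $\theta$ indexed by $\{1,\ldots,m\}$, $I_s$ and $I_{s'}$, so that $y'=y$ if $s=s'$. Put $\alpha_q=\prod_{i=0}^{q-1}(m+i)/(m+2i)$. Lemma~\ref{lem:harm} gives
\[
\|\Pi_\nu e_\theta\|^2\le2^{-r}\alpha_\ell\,\frac{|x|^{2\ell}\,|y|^{2(j-1)}}{\ell!\,(j-1)!}\,|y|^2|y'|^2 .
\]
Since $|x|^2+|y|^2\le R^2$, the fraction is at most $R^{2k-4}/(k-2)!$, by the binomial theorem. Also $\alpha_\ell\le2^{j+1}\alpha_k$ and $\alpha_kR^{2k}/k!=N\lambda$. Hence
\[
\|\Pi_\nu e_\theta\|^2\le C\,2^{j-r}K^2N\lambda\,|y|^2|y'|^2 .
\]
By \eqref{eq:class} and the Cauchy--Schwarz inequality, $\int|y|^2\,dG\le Aw^{1/2}e^{-am^\gamma/2}$, and similarly for $y'$. Consequently
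\[
b_\nu^2\le C\,2^{j-r}K\,m'\,N\lambda\,e^{-a(m^\gamma+m'^\gamma)/2}.
\]
As $\Lambda_\nu\le Cm'\log K\le Cm'\log m$, the definition of $\Phi$ yields
\begin{equation}\label{eq:W}
\cW_\nu^2\le C\,2^{j-r}\Big(\frac{m'}m\Big)^2e^{-a(m'^\gamma-m^\gamma)/2}\,\frac K{m^\gamma}\,\frac{N^2}{n\Phi}.
\end{equation}

\medskip
\noindent\emph{Step 5: non-central blocks.}
For every block, \eqref{eq:crude}, \eqref{eq:dim} and \eqref{eq:W} give $\cV_\nu\le C6^KMN/n$ and $\cW_\nu^2\le C2^KM^2KN^2/(n\Phi)$. Suppose that $(m,k)$ is not central. Taking $\tau=0$ or $\tau=\tau_0$ in \eqref{eq:interp} and using Lemma~\ref{lem:central}(c), we obtain
\[
\cR_\nu\le C\,7^K\min\{N,Q_{\tau_0}(m,k)\}/n+n^{-1+o(1)}\le C(7/8)^KD_n/n+n^{-1+o(1)}.
\]
The number of blocks is at most a power of $\log n$. By Lemma~\ref{lem:central}(d), these blocks, and all the terms $n^{-1+o(1)}$ in \eqref{eq:sum} and \eqref{eq:interp}, contribute $o(D_n/n)$ in total.

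\medskip
\noindent\emph{Step 6: central blocks.}
If $(m,k)$ is central, then $w'\ge w\ge cK^{1/\gamma-1}\to\infty$. The function $\kappa_{\cE_\nu}$ is the product of the corresponding functions of the tensor factors of $\cE_\nu$. We apply \eqref{eq:fp} with $p=1/\epsilon$, and then Lemma~\ref{lem:trace} to each factor. This gives $n\cV_\nu\le Ce^{Cj/w}\dim\cE_\nu$. For any fixed $\delta>0$, the product in \eqref{eq:dim} is at most $C_\delta\delta^j$ as soon as $w\ge2/\delta$. Therefore
\[
\cV_\nu\le C\,2^{-j/\epsilon}\,(m'/m)\,N/n .
\]
Together with \eqref{eq:W}, this shows that, for $\tau\in\{\epsilon,1/2-\epsilon\}$,
\[
\cV_\nu^{1-2\tau}\cW_\nu^{2\tau}\le C\,\Big\{2^{-j-\epsilon r}\,\frac{m'}m\,e^{-\epsilon a(m'^\gamma-m^\gamma)/2}\Big\}\,\frac{Q_\tau(m,k)}n .
\]
Here $m'/m\le(1+2/K)^{s'-s}$, and $m'^\gamma-m^\gamma\ge c(s'-s)$ because $m^\gamma\ge K/B$. So the sum of the term in braces over $s'$, $j$ and $r$ is bounded. As $\ell$ is determined by $k$ and $j$, it remains to show that
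\begin{equation}\label{eq:last}
\sum_{k_0/2\le k\le K}\ \sum_{s:\,(m_s,k)\text{ central}}\min\{Q_\epsilon(m_s,k),Q_{1/2-\epsilon}(m_s,k)\}\le CD_n .
\end{equation}

Fix $k$. The inner sum runs over an interval of integers. Let $s_-$ be its last element with $\Phi(m_s,k)\le n$, and let $s_+$ be its first element with $\Phi(m_s,k)>n$. Since $m_{s+1}-m_s\ge m_s/K$, \eqref{eq:geom} shows that $Q_\epsilon(m_s,k)$ increases geometrically in $s$ and that $Q_{1/2-\epsilon}(m_s,k)$ decreases geometrically. Thus the inner sum is at most
\[
C\big\{Q_\epsilon(m_{s_-},k)+Q_{1/2-\epsilon}(m_{s_+},k)\big\},
\]
where a term is omitted if its index does not exist. If both exist, then $s_+=s_-+1$, and by \eqref{eq:incm} both terms are at most $CN(m_{s_-},k)\le CN_k$. If only one exists, it is an endpoint of the interval. Since $\epsilon\le\tau_0\le1/2-\epsilon$, the remaining term is then bounded by the value of $Q_{\tau_0}$ at that endpoint, which is at most $8^{-K}D_n$ by Lemma~\ref{lem:central}(c). Summing over $k$ proves \eqref{eq:last} and the theorem. \hfill$\square$

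\subsection{Proof of Theorem~\ref{thm:lower}}

The main step is the construction of a large family of nearly isotropic measures on a sphere whose Gaussian mixtures are at comparable distances from one another.

\begin{lem}\label{lem:packing}
Let $(d,k)$ be central and $n$ be large, and put $h=h(d,k)$, $\lambda=\lambda(d,k)$ and $\beta^2=(d-1)(\log k)/16$. There are positive continuous functions $v_1,\ldots,v_J$ on $\mathbb S^{d-1}$, with $J\ge e^{h/2}$, such that
\begin{equation}\label{eq:iso}
\int v_i\,d\omega\le2,\qquad\int(x\cdot u)^2v_i(u)\,d\omega(u)\le2/d\quad\text{for all }x\in\mathbb S^{d-1},
\end{equation}
and, for $i\ne i'$,
\begin{equation}\label{eq:sep}
\|\Pi^d_{k,0}\cM(v_i-v_{i'})\|^2\ge\beta^2\lambda/16,\qquad\|\cM(v_i-v_{i'})\|^2\le20\,\beta^2\lambda .
\end{equation}
\end{lem}

\begin{proof}
Write $h_\ell=h(d,\ell)$ and $\lambda_\ell=\lambda(d,\ell)$. Since $N(d,k-2)\le(k/d)^2N(d,k)$, we have $h\sim N(d,k)\ge(d/k)^k\ge n^c$. Moreover,
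\begin{equation}\label{eq:ratios}
h_{k-i}\le2h\Big(\frac kd\Big)^i,\quad\lambda_{k-i}\le\lambda\Big(\frac{3d}{R^2}\Big)^i,\quad h_{k+i}\le2hd^i,\quad\lambda_{k+i}\le\lambda\Big(\frac{R^2}d\Big)^i,
\end{equation}
where $0\le i\le k$ in the first two bounds and $i\ge0$ in the last two.

For $g\in\RR^h$, define
\[
H_g=h^{-1/2}\sum_{i=1}^hg_iS_{k,i},\qquad v_g=\exp(\beta H_g-\beta^2/2),\qquad\rho_g=v_g-1-\beta H_g .
\]
Note that $\|H_g\|_\omega=|g|/\sqrt h$. Let $g$ be standard normal. By \eqref{eq:addition}, $H_g$ is a centred Gaussian field with covariance $P_k(u\cdot u')$. Hence
\[
E\{\rho_g(u)\rho_g(u')\}=F(u\cdot u'),\qquad F=\exp(\beta^2P_k)-1-\beta^2P_k .
\]

First we show that $F$ is small. Let $\xi$ be the inner product of two independent uniform points of $\mathbb S^{d-1}$. The variable $1-\xi^2$ has the Beta$((d-1)/2,1/2)$ law, which stochastically dominates the Beta$((d-1)/2,1)$ law. Thus
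\[
\Pr(1-\xi^2\le k^{-1/2})\le k^{-(d-1)/4}=e^{-4\beta^2}.
\]
For the same reason, the variable $U$ in \eqref{eq:laplace} satisfies $\Pr(U^2>1/2)\le2^{1-d/2}$. If $1-x^2>k^{-1/2}$, it follows that
\[
|P_k(x)|\le E\{x^2+(1-x^2)U^2\}^{k/2}\le e^{-\sqrt k/4}+2^{1-d/2}=o(\beta^{-2}).
\]
Since $|P_k|\le1$, these bounds give $E\exp\{4\beta^2|P_k(\xi)|\}\le3$. For $S\in\cS_k^d$ we have $\|S\|_p=\|\,|z|^k\|_p\,\|S\|_{L_p(\omega)}$, so Gaussian hypercontractivity implies $\|S\|_{L_8(\omega)}\le7^{k/2}\|S\|_\omega$; see also Duoandikoetxea~(1987). In particular, $\{EP_k(\xi)^8\}^{1/2}\le7^{2k}h^{-2}$. Using $|e^x-1-x|\le x^2e^{|x|}/2$ and the Cauchy--Schwarz inequality, we obtain
\[
EF(\xi)^2\le\beta^8\,7^{2k}h^{-2}.
\]

By \eqref{eq:addition} and the Cauchy--Schwarz inequality, for every $\ell\ge0$,
\[
E\|\rho_{g,[\ell]}\|_\omega^2=h_\ell\,E\{P_\ell(\xi)F(\xi)\}\le\beta^47^kh_\ell^{1/2}/h\le n^{-c}(h_\ell/h)^{1/2}.
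\]
By \eqref{eq:ratios}, Markov's inequality and the law of large numbers, the set $\Omega$ of all $g$ such that
\[
|g|^2\le2h,\qquad\sum_{\ell\le k}\|\rho_{g,[\ell]}\|_\omega^2\le d^{-2},\qquad\sum_{\ell>k}\lambda_\ell\|\rho_{g,[\ell]}\|_\omega^2\le\lambda
\]
has probability at least $1/2$. For $g\in\Omega$, the function $v_g$ satisfies \eqref{eq:iso}. Indeed, the functions $1$ and $(x\cdot u)^2$ lie in $\cS_0^d\oplus\cS_2^d$, have norm at most one and integrals $1$ and $1/d$, and are orthogonal to $H_g$.

The components of $\rho_g$ of degree less than $k$ are small, but $\cM$ gives them much more weight than the component of degree $k$. We make them nearly equal by a pigeonhole argument. For $i=1,\ldots,k$, partition the unit ball of $(\cS^d_{k-i},\|\cdot\|_\omega)$ into at most $(5d^i)^{h_{k-i}}$ Borel sets of diameter at most $d^{-i}$. Partition $\Omega$ according to the sets that contain $\rho_{g,[k-1]},\ldots,\rho_{g,[0]}$. By \eqref{eq:ratios}, the logarithm of the number of cells is at most
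\[
2h\log(5d)\sum_{i\ge1}i\,(k/d)^i=o(h).
\]
So some cell $\Omega'$ has probability $e^{-o(h)}$. Bounding the Gaussian density by $(2\pi)^{-h/2}$ shows that every ball of radius $\sqrt h/3$ has probability at most $(e/9)^{h/2}\le e^{-0.59h}$. Hence a maximal $\sqrt h/3$-separated subset of $\Omega'$ has at least $e^{h/2}$ elements. We take for $v_1,\ldots,v_J$ the corresponding functions $v_g$.

Let $v$ be the difference of two distinct ones. By the definition of $\Omega$,
\[
\beta/3-2/d\le\|v_{[k]}\|_\omega\le2\sqrt2\,\beta+2/d,\qquad\sum_{\ell>k}\lambda_\ell\|v_{[\ell]}\|_\omega^2\le4\lambda .
\]
By the definition of $\Omega'$ and \eqref{eq:ratios},
\[
\sum_{\ell<k}\lambda_\ell\|v_{[\ell]}\|_\omega^2\le\lambda\sum_{i\ge1}(3d/R^2)^id^{-2i}\le\lambda .
\]
Since $\beta\to\infty$, \eqref{eq:sep} follows from Lemma~\ref{lem:harm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
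For each $k\in\cK$, apply Lemma~\ref{lem:packing} to $(d_k,k)$. From now on $h_k$, $\lambda_k$, $\beta_k$, $J_k$, $\omega_k$, $\cM_k$ and $v_{k,i}$ denote the objects of that lemma for this pair. For a constant $0<\delta\le1/20$ to be chosen, put
\[
\eta_k^2=\frac{\delta^2h_k}{n\beta_k^2\lambda_k}.
\]
Since $\Phi(d_k,k)\le n$ and $\beta_k^2\asymp d_k\log d_k$, we have
\begin{equation}\label{eq:eta}
\eta_k\le C\delta\,d_k^{(1+\gamma)/2}e^{-ad_k^\gamma/2},
\end{equation}
with $C$ independent of $\delta$. In particular $\sum_{k\in\cK}\eta_k\to0$. Let $G_{k,i}$ be the image of the measure $v_{k,i}\,d\omega_k$ under $u\mapsto(Ru,0,0,\ldots)$. For ${\bf i}=(i_k)_{k\in\cK}$ with $1\le i_k\le J_k$, let $G_{\bf i}$ be the probability measure that consists of $\sum_k\eta_kG_{k,i_k}$ and an atom at zero. This atom has mass at least $1/2$, so that $f_{\bf i}=\int e_\theta\,dG_{\bf i}\ge1/2$.

We check that the law of $X(t)=\sigma\sum_j\theta_j\int_0^t\varphi_j$, with $\theta\sim G_{\bf i}$, belongs to $\cF_X$. Assumption~1 holds because the sum is finite and the $\varphi_j$'s are continuously differentiable. Assumption~2 holds because $|\theta|\le R$. For Assumption~3, fix $m\ge0$ and put $x_k=d_k^\gamma-m^\gamma$. If $d_k>m$, concavity gives $x_k\ge\gamma d_k^{\gamma-1}(d_k-m)$. By \eqref{eq:iso}, the second moment matrix of $G_{k,i}$ has operator norm at most $2R^2/d_k$. Using also \eqref{eq:eta}, we get
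\begin{align*}
\Big\{\sum_{j,j'>m}\Big(\int\theta_j\theta_{j'}\,dG_{\bf i}\Big)^2\Big\}^{1/2}
&\le\sum_{k\in\cK:\,d_k>m}\eta_k\,\frac{2R^2(d_k-m)^{1/2}}{d_k}\\
&\le C\delta\,e^{-am^\gamma/2}\sum_{k\in\cK:\,d_k>m}x_k^{1/2}e^{-ax_k/2}.
\end{align*}
By Lemma~\ref{lem:central}(a), the $x_k$'s are at distance at least one from each other, so the last sum is bounded. Thus \eqref{eq:class} holds if $\delta$ is a sufficiently small constant.

Let ${\bf i}$ be uniformly distributed and let $\hat f$ be any estimator with finite risk. The spaces $\cH^{d_k}_{k,0}$ are mutually orthogonal, since they have different Hermite degrees. Hence
\begin{equation}\label{eq:split}
\sup_{P_X\in\cF_X}\cR(\hat f,f_Y)\ge\sum_{k\in\cK}E\|\Pi^{d_k}_{k,0}(\hat f-f_{\bf i})\|^2,
\end{equation}
where the expectation is over both ${\bf i}$ and the data. Fix $k$ and condition on all components of ${\bf i}$ except $i_k$. Changing $i_k$ from $i'$ to $i$ adds to $f_{\bf i}$ the function $\eta_k\cM_k(v_{k,i}-v_{k,i'})$ minus its $\mu$-mean. By \eqref{eq:sep}, any two of the $J_k$ resulting densities $f$ and $f'$ satisfy
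\[
\|\Pi^{d_k}_{k,0}(f-f')\|\ge\frac\delta4\Big(\frac{h_k}n\Big)^{1/2},\qquad
n\int f\log\frac f{f'}\,d\mu\le n\int\frac{(f-f')^2}{f'}\,d\mu\le40\,\delta^2h_k\le\frac{h_k}{10}.
\]
By Fano's inequality (Tsybakov, 2009, Chapter~2), any rule for identifying $i_k$ errs with probability at least $1-(h_k/10+\log2)/\log J_k\ge1/2$. Applying this to the rule that selects the projected density closest to $\Pi^{d_k}_{k,0}\hat f$, we find that the $k$th term of \eqref{eq:split} is at least $\delta^2h_k/(128n)$. Since $h_k\sim N_k$, the theorem follows from Lemma~\ref{lem:central}(d).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}

By Lemma~\ref{lem:central}(a), $N_k\asymp Q_{\tau_0}(d_k,k)$ for $k\in\cK$. Theorems~\ref{thm:upper} and~\ref{thm:lower}, Lemma~\ref{lem:central}(d) and \eqref{eq:poisson} therefore give
\begin{equation}\label{eq:master}
n^{1/(2-\gamma)}\cR_n^*\asymp\big(K^{(2+\gamma)/\gamma}\log K\big)^{\tau_0}\sum_{k\in\cK}\big\{\chi^k\,\pi(d_k,k)\,e^{\Delta(d_k,k)}\big\}^{1/(2-\gamma)}.
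\end{equation}
Uniformly in $k\in\cK$, we have $k\sim k_0$ and $\Delta(d_k,k)=O(K^{2-1/\gamma})=o(K)$.

(a) We have $\pi(d_k,k)\le1$ for all $k$, and $\pi(d_k,k)\ge cK^{-1/2}$ for the values of $k$ in Lemma~\ref{lem:central}(b). So the logarithm of the right hand side of \eqref{eq:master} is $k_0(\log\chi)/(2-\gamma)+o(K)$, which is \eqref{eq:intro}.

(b) Here $\Delta(d_k,k)=O(1)$. By Lemma~\ref{lem:central}(a), the numbers $t(d_k)-k$, $k\in\cK$, are at distance at least $c\log K$ from each other. With \eqref{eq:stirling}, this shows that the sum in \eqref{eq:master} is at most a constant times $K^{-1/(4-2\gamma)}\sqrt K/\log K$. Lemma~\ref{lem:central}(b) gives a lower bound of the same order. The resulting power of $\log K$ is $\tau_0-1=-1/(2-\gamma)$, and that of $K$ is
\[
\frac{(2+\gamma)(1-\gamma)}{\gamma(2-\gamma)}-\frac1{2(2-\gamma)}+\frac12=\frac{(1-\gamma)(4+3\gamma)}{2\gamma(2-\gamma)}.
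\]

(c) Since $k/d_k\to0$, we have $\Delta(d_k,k)\sim(2\gamma-1)k^2/(2d_k)$. Fix a small $\delta>0$. By \eqref{eq:stirling}, the terms of \eqref{eq:master} with $|t(d_k)-k|>\delta K$ are exponentially small in $K$. For the other terms,
\[
k^2/d_k=\{1+O(\delta)+o(1)\}\,\{(1-\gamma)a\}^{1/\gamma}\,k_0^{2-1/\gamma},
\]
and by Lemma~\ref{lem:central}(b) at least one of them has $\pi(d_k,k)\ge cK^{-1/2}$. Since $\log K=o(K^{2-1/\gamma})$, the claim follows by taking logarithms in \eqref{eq:master} and letting $\delta\to0$. \hfill$\square$

\section*{References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Atkinson, K. and Han, W. (2012). \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer.
\item Bellec, P. C. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. \emph{Bernoulli} {\bf 25}. arXiv:1705.10696.
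\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Crisanti, A. and Sommers, H.-J. (1992). The spherical $p$-spin interaction spin glass model: the statics. \emph{Z. Phys. B} {\bf 87}, 341--354.
\item Dabo-Niang, S. (2004). Density estimation by orthogonal series in an infinite dimensional space: application to processes of diffusion type I. \emph{J. Nonparametr. Stat.} {\bf 16}, 171--186.
\item Delaigle, A. and Meister, A. (2021). Nonparametric density estimation for intentionally corrupted functional data. \emph{Statist. Sinica} {\bf 31}, 1915--1934.
\item Do, N. T. and Dao, Q. H. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
\item Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} {\bf 51}, 62--95.
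\item Dunkl, C. F. and Xu, Y. (2014). \emph{Orthogonal Polynomials of Several Variables}, 2nd edition. Cambridge University Press.
\item Duoandikoetxea, J. (1987). Reverse H\"older inequalities for spherical harmonics. \emph{Proc. Amer. Math. Soc.} {\bf 101}, 487--491.
\item Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and functional data. \emph{J. Mach. Learn. Res.} {\bf 14}, 703--727.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.
\item Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. \emph{Bernoulli} {\bf 20}, 1802--1818.
\item Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. \emph{Electron. J. Stat.} {\bf 16}, 1461--1484.
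\item Perry, A., Wein, A. S. and Bandeira, A. S. (2020). Statistical limits of spiked tensor models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} {\bf 56}, 230--264.
\item Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. \emph{Math. Methods Statist.} {\bf 16}, 260--280.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.
\end{list}}

\end{document}
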